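**Highlights**

Claude

*Autonomous unpublished manuscript*

- For convex risk functions, $J$ random audits leave a coverage error of order $1/J$.
- With $n$ assets and a unit-range engine, order $\min\{n,1/\varepsilon\}$ audits certify regret $\varepsilon$ at a tolerance of order $\varepsilon/n$.
- This count is optimal in the worst case, and tolerance $\delta$ forces a count exponential in $n\delta/\varepsilon$.
- Both dimension exponents in the Bubeck–Eldan exploration theorem are reduced to one.

# Random Audit Portfolios Certify Expected Shortfall Regret without Covering the Feasible Set

## Abstract

We ask on how many portfolios a risk engine must be checked before its optimizer can be certified as nearly optimal. Covering arguments require a number exponential in the number $n$ of assets. We assume instead that the engine and the true risk function are convex, and draw the audit portfolios from a Gibbs law determined by the engine. If the engine has range $D$ and its audited risk differences are accurate to order $\varepsilon/n$, then $O(\min\{n,D/\varepsilon\})$ audits certify regret at most $\varepsilon$ at any fixed confidence. This count is optimal in the worst case. For unit range, $\varepsilon\le1/3$, and any acceptance tolerance $\delta\le\varepsilon/2$, the logarithm of the optimal library size has order $\log\min\{n,1/\varepsilon\}+n\delta/\varepsilon$. The lower bounds hold for Expected Shortfall at every level, using finitely supported returns without a uniform return bound. We also obtain the optimal dimension exponents in the exploration theorem of Bubeck and Eldan.

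*Keywords:* Expected Shortfall, model validation, audit design, regret certificate, log-concave measure

## 1. Introduction

An investor who minimizes Expected Shortfall (ES) minimizes a model of it. Once a scenario engine is chosen, the optimization is a linear program (Rockafellar and Uryasev, 2002), but the quality of its solution under the true law remains unknown. Optimality gaps can be bounded by re-solving sample problems (Mak et al., 1999) or by combining subgradients (Nemirovski et al., 2010). A validator may have less to work with: one risk figure for each portfolio on a list.

Fan (n.d.) formalizes this situation. An engine is compared with validation data on an audit library, modulo a common additive shift, and Lipschitz continuity converts the comparison into a regret certificate. That certificate contains the covering radius of the library. With $J$ portfolios in dimension $d$, the radius decays no faster than order $J^{-1/d}$. Similar exponential costs arise in certified Lipschitz optimization (Bachoc et al., 2021).

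Convexity permits smaller libraries. The closest results known to us come from bandit optimization. Given a nonnegative convex function $f$, Bubeck and Eldan (2016) construct a distribution that exposes every convex $g$ taking a value below $-\varepsilon$. For 1-Lipschitz functions on a body of unit diameter, and up to logarithms, $|f-g|$ exceeds order $d^{-7.5}\max\{\varepsilon,f\}$ with probability at least of order $d^{-3}$. Lattimore (2020) obtains a mean-square counterpart that loses a factor $d^4$, again up to logarithms.

We determine what is required for the implication

$$\textit{discrepancy at most }\delta\textit{ on }J\textit{ random portfolios}\implies\textit{regret at most }\varepsilon .$$

The argument follows the rays that leave a hypothetical better portfolio. By convexity, true risk must climb along these rays. Wherever the engine agrees with the truth it climbs too, so its Gibbs density decays. That density cannot fall off arbitrarily fast in the opposite direction. A definite share of its mass therefore lies before the first point of agreement, where an audit will detect the error.

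The paper makes four contributions, all for convex risk functions on a compact convex domain.

- (i) Theorem 4.1 replaces the covering radius by a term of order $1/J$. At a tolerance of order $\varepsilon/d$, the number of audits needed for regret $\varepsilon$ does not depend on the dimension.
- (ii) Theorem 5.1 removes the coverage term with $O(d)$ audits. It also reduces the exponents $7.5$ and $3$ above to $1$ and $1$, without logarithms or Lipschitz assumptions (Corollary 5.2).
- (iii) Theorem 6.1 gives lower bounds attained by ES functions. They match up to constants when $\delta=O(\varepsilon/n)$, and on the logarithmic scale for all $\delta\le\varepsilon/2$.
- (iv) Theorem 7.1 treats convex aggregations of several engines. At a tolerance of order $\varepsilon/d$, its audit count depends on $d$ only through logarithms.

Several ingredients come from earlier work. Gibbs laws were used for convex optimization by Kalai and Vempala (2006). Belloni et al. (2015) show that annealing tolerates uniform errors of order $\varepsilon/d$, and Risteski and Li (2016) prove related lower bounds for optimization. Comparisons along lines through a competing minimizer appear in Bubeck et al. (2015) and Lattimore (2020), and contractions toward a point in Bubeck et al. (2017). The new steps are the mass comparison of Lemma 3.1 and the softened engine of Section 5.

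Auditing an engine also differs from optimizing without one. At accuracy of order $d^{-1/2}$, deterministic search needs nearly $d^2$ exact function values (Kerger, 2026); Zhang et al. (2026) treat randomized search. A correct engine can be certified to that accuracy with $O(\sqrt d)$ values.

Section 2 sets up the problem, and Section 3 proves the mass comparison. Sections 4 and 5 derive the certificates. Section 6 establishes their optimality, Section 7 treats aggregations, and Section 8 records limitations.

## 2. Portfolio environment and random audit libraries

### 2.1. Feasible set and risk functions

Let $\mathcal X$ be a compact convex set of dimension $d\ge1$. Volumes and interiors refer to its affine hull, which we identify with $\mathbb R^d$. For fully invested portfolios of $n$ assets, $d\le n-1$.

An *engine* is a continuous convex function $f:\mathcal X\to\mathbb R$. We fix a minimizer $\hat x$ and write $D=\max f-\min f$ for its range. The engine is compared with a *reference* risk function $g$. Regret is denoted by

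$$r_g(x)=g(x)-\inf_{\mathcal X}g .$$

The leading example is ES with tail probability $p\in(0,1)$ and return vector $R$:

$$f_0(x)=\min_{\zeta\in\mathbb R}\Big\{\zeta+\tfrac1p\,\mathbb E\big[(-x^\top R-\zeta)_+\big]\Big\}.$$

This function is convex, as are its empirical versions and convex aggregations of such functions.

### 2.2. Audit discrepancy

Following Fan (n.d.), the discrepancy on a set $\mathcal B\subseteq\mathcal X$ is

$$d_{\mathcal B}(f,g)=\sup_{\mathcal B}(g-f)-\inf_{\mathcal B}(g-f).$$

Adding a constant to either function changes neither discrepancy nor regret.

### 2.3. Gibbs audit laws

Fix a temperature $\tau>0$. For a continuous convex $h:\mathcal X\to[0,\infty)$, let $\mu_h$ be the probability law on $\mathcal X$ with density proportional to $e^{-h/\tau}$. The next two lemmas are standard; compare Kalai and Vempala (2006) and Wilks (1941).

**Lemma 2.1** (Gibbs moments). *If $\min h=0$, then $\int h\,\mathrm d\mu_h\le d\tau$ and $\int e^{h/(2\tau)}\,\mathrm d\mu_h\le2^d$.*

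*Proof.* Let $h(x_0)=0$ and $0<s<1$. The map $x\mapsto x_0+s(x-x_0)$ sends $\mathcal X$ into itself and has Jacobian $s^d$. The value of $h$ at the image of $x$ is at most $sh(x)$. Hence $\int e^{-h/\tau}\ge s^d\int e^{-sh/\tau}$, that is,

$$\int e^{(1-s)h/\tau}\,\mathrm d\mu_h\le s^{-d}.$$

Taking $s=1/2$ gives the second claim. Jensen's inequality and $s\uparrow1$ give the first. $\square$

For $J$ draws and $\beta\in(0,1)$, put

$$\eta=\frac{2\log(2/\beta)}{J}.\tag{2.1}$$

**Lemma 2.2** (Tolerance interval). *Let $Z_1,\dots,Z_J$ be independent draws from a law on $\mathbb R$. With probability at least $1-\beta$, that law gives mass at least $1-\eta$ to $[\min_jZ_j,\max_jZ_j]$.*

*Proof.* We may assume $\eta<1$. Choose $z$ with $\mathbb P(Z_1<z)\le\eta/2\le\mathbb P(Z_1\le z)$. Except with probability $e^{-\eta J/2}=\beta/2$, some draw is at most $z$. The mass below the minimum is then at most $\eta/2$. The upper end is symmetric. $\square$

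### 2.4. Standing assumption

**Assumption 2.1** (Convex reference and independent draws). *The reference $g:\mathcal X\to\mathbb R$ is convex. The functions $f$ and $g$, and the parameters $\tau$, $J$ and $\beta$, are fixed independently of the randomness used to draw the audit portfolios.*

No bound on the range or Lipschitz constant of $g$ is assumed.

## 3. A radial comparison between risk functions

### 3.1. Logarithmic polar coordinates

Fix $y\in\mathcal X$. On a ray from $y$ with unit direction $\theta$, write

$$x_t=y+e^t\theta,\qquad \pi(t)=\exp\{td-h(x_t)/\tau\},$$

for those $t$ with $x_t\in\mathcal X$. Up to normalization, $\mu_h(E)$ is the integral over $\theta$ of $\int\mathbf 1_E(x_t)\pi(t)\,\mathrm dt$. A linear inequality between masses therefore holds for $\mu_h$ if it holds on every ray.

For $s<t$ we have $x_s=e^{s-t}x_t+(1-e^{s-t})y$. Convexity and $h\ge0$ give $h(x_s)\le h(x_t)+(t-s)h(y)$. Thus

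$$\pi(s)\ge e^{-\Lambda(t-s)}\pi(t),\qquad \Lambda=d+h(y)/\tau .$$

Integration yields

$$\int_{-\infty}^t\pi(s)\,\mathrm ds\ge\frac{\pi(t)}{\Lambda}.\tag{3.1}$$

### 3.2. Mass comparison

Say that a Borel set $S$ has *radial width at most $w$* about $y$ if, on every ray, $\{t:x_t\in S\}$ lies in an interval of length $w$. We allow $w=\infty$.

**Lemma 3.1** (Mass comparison). *Let $h\ge0$ be continuous and convex, let $g$ be convex, and let $\delta\ge0$. Define*

$$U=\{g<h\},\qquad A=\{h\le g\le h+\delta\}.$$

*Suppose that $y\in\mathcal X$ satisfies $a:=-g(y)/\tau-d>0$. If $S$ has radial width at most $w$ about $y$, then*

$$\mu_h(A\cap S)\le e^{\delta/\tau}\,\Lambda\,\min\{1/a,w\}\,\mu_h(U).\tag{3.2}$$

*Proof.* Consider a ray that meets $A$. Let $s<t$ with $x_s\notin U$ and $x_t\in A$. Convexity of $g$ gives

$$g(x_t)-g(x_s)\ge(e^{t-s}-1)\,[g(x_s)-g(y)]\ge(t-s)(a+d)\tau,$$

because $g(x_s)\ge h(x_s)\ge0$. Since $h(x_t)\ge g(x_t)-\delta$ and $h(x_s)\le g(x_s)$, it follows that

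$$\pi(t)\le e^{\delta/\tau}e^{-a(t-s)}\pi(s).\tag{3.3}$$

Let $t_0=\inf\{s:x_s\notin U\}$. As $g(y)<0$, convexity makes $g$ negative on an initial segment of the ray, so $t_0$ is finite. By continuity of $\pi$, inequality (3.3) holds with $s=t_0$ for every $t>t_0$ with $x_t\in A$. No point of $A$ precedes $t_0$. Therefore

$$\int\mathbf 1_{A\cap S}(x_t)\pi(t)\,\mathrm dt\le e^{\delta/\tau}\min\{1/a,w\}\,\pi(t_0).$$

Every point before $t_0$ belongs to $U$, so (3.1) gives

$$\pi(t_0)\le\Lambda\int\mathbf 1_U(x_t)\pi(t)\,\mathrm dt .$$

Combine the two bounds and integrate over the rays. $\square$

## 4. From random audits to the full decision domain

### 4.1. The regret certificate

**Theorem 4.1** (Gibbs audit certificate). *Under Assumption 2.1, draw $J$ portfolios independently from $\mu_{r_f}$, and suppose that $\eta<1$. With probability at least $1-\beta$, the following holds for every finite library $\mathcal B$ containing the draws and every $x\in\mathcal B$. With $\delta=d_{\mathcal B}(f,g)$,*

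$$\boxed{\,r_g(x)\le r_f(x)+\delta+d\tau+e^{\delta/\tau}\,\frac{\eta}{1-\eta}\,(D+d\tau).\,}\tag{4.1}$$

*Proof.* Apply Lemma 2.2 to the values of $g-f$ at the draws, and work on the resulting event. The rest of the proof is deterministic.

Add a constant to $g$ so that $\min_{\mathcal B}(g-r_f)=0$. Then $g(x)\le r_f(x)+\delta$. With $h=r_f$, the sets of Lemma 3.1 satisfy $\mu_h(A)\ge1-\eta$ and $\mu_h(U)\le\eta$.

If $g(y)<-d\tau$, that lemma with $S=\mathcal X$ gives $a\le e^{\delta/\tau}\Lambda\eta/(1-\eta)$. Multiplying by $\tau$, we obtain

$$-g(y)\le d\tau+e^{\delta/\tau}\frac{\eta}{1-\eta}\,[r_f(y)+d\tau].$$

This inequality is trivial when $g(y)\ge-d\tau$. Use $r_f(y)\le D$, take the supremum over $y$, and add the bound on $g(x)$. $\square$

For $0<\varepsilon\le D$, make the choices

$$\tau=\frac{\varepsilon}{4(d+1)},\qquad J=\Big\lceil\frac{12D}{\varepsilon}\log\frac2\beta\Big\rceil,\tag{4.2}$$

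and include $\hat x$ in the library. Then $\eta/(1-\eta)\le\varepsilon/(5D)$ and $D+d\tau\le5D/4$. If the observed discrepancy is at most $\tau$, the right side of (4.1) at $\hat x$ is at most $(1+e)\varepsilon/4<\varepsilon$. The count in (4.2) does not involve the dimension.

**Remark 4.1.** Portfolios may be added to $\mathcal B$ after the audit results are seen. A minimax-regret portfolio, for example, receives the bound (4.1) at the cost of one more evaluation of $g$.

### 4.2. Validation data

Suppose that $\mathcal X$ lies in the long-only simplex and that $\|R\|_\infty\le\bar R$. Let $\hat f_T$ be the empirical ES function of $T$ independent copies of $R$, observed independently of the engine and the audit draws. Put

$$e_T=\frac{2\bar R}{p}\sqrt{\frac{\log(4/\beta)}{2T}}.$$

By Fan (n.d., Lemma 4.1), for any two fixed portfolios, $|\hat f_T-f_0|\le e_T$ holds at both with probability at least $1-\beta$.

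**Corollary 4.2** (True ES regret). *Let $\mathcal B$ consist of $\hat x$ and the draws of Theorem 4.1, and let $\hat\delta=d_{\mathcal B}(f,\hat f_T)$. With probability at least $1-2\beta$,*

$$r_{f_0}(\hat x)\le\hat\delta+d\tau+e^{\hat\delta/\tau}\frac{\eta}{1-\eta}(D+d\tau)+2e_T .$$

*Proof.* Condition on the sample and apply Theorem 4.1 with $g=\hat f_T$. Concentration at $\hat x$ and at a minimizer of $f_0$ gives $r_{f_0}(\hat x)\le r_{\hat f_T}(\hat x)+2e_T$. A union bound finishes the proof. $\square$

## 5. Removing the coverage term

The term containing $D$ comes from steep parts of the engine, which its Gibbs law rarely visits. Flattening those parts gives a certificate that does not depend on $D$.

### 5.1. The softened engine

Write $\mu=\mu_{r_f}$ and let $z$ be its barycenter, an interior point of $\mathcal X$. Lemma 2.1 and Jensen's inequality give $r_f(z)\le d\tau$. Define

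$$\mathcal L=\{\ell\text{ affine}:\ \ell\le r_f\text{ on }\mathcal X,\ \ \ell(z)\ge-7d\tau\},\qquad h=\max_{\ell\in\mathcal L}\ell .\tag{5.1}$$

The family $\mathcal L$ contains zero and is compact because $z$ is interior. Hence $h$ is continuous and convex, with $0\le h\le r_f$. Throughout this section, set

$$\nu=\mu_h,\qquad \mathcal C=\{h=r_f\}.$$

**Lemma 5.1** (Contact set). *We have $\nu(\mathcal C)\ge3/4$, and $\nu(E)\le\mu(E)$ for every Borel set $E\subseteq\mathcal C$.*

*Proof.* The two unnormalized densities agree on $\mathcal C$, and the normalizing constant of $\nu$ is at least that of $\mu$. This proves the second claim.

For the first, consider a ray $z+\rho\theta$, $0\le\rho\le\bar\rho$, ending on the boundary. Put $\varphi(\rho)=r_f(z+\rho\theta)$. Let $\rho_*$ minimize $[\varphi(\rho)+7d\tau]/\rho$ on $(0,\bar\rho]$. The line

$$m(\rho)=-7d\tau+\frac{\rho}{\rho_*}\,[\varphi(\rho_*)+7d\tau]$$

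lies below $\varphi$ and touches it at $\rho_*$.

Take $\rho<\rho_*$ and an affine function $\ell$ supporting $r_f$ at $z+\rho\theta$. Along the ray, $\ell-m$ is nonnegative at $\rho$ and nonpositive at $\rho_*$. It is therefore nonnegative at $0$, so $\ell\in\mathcal L$. Thus the ray lies in $\mathcal C$ before $\rho_*$.

Use the coordinates of Section 3.1 about $z$, with $t_*=\log\rho_*$. Since $h(z)\le d\tau$, inequality (3.1) shows that the part of the ray before $t_*$ has mass at least $\pi(t_*)/(2d)$.

If $\rho_*<\bar\rho$, then $m$ supports $\varphi$ at an interior point of $\mathcal X$. By the Hahn–Banach theorem it extends to an affine minorant of $r_f$, and this minorant belongs to $\mathcal L$. For $t>t_*$ we conclude that

$$h(x_t)\ge m(e^t)\ge h(x_{t_*})+7d\tau\,(t-t_*).$$

The mass beyond $t_*$ is consequently at most $\pi(t_*)/(6d)$. On every ray, at least three quarters of the mass lies in $\mathcal C$. $\square$

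### 5.2. Detection with probability of order $1/d$

**Proposition 5.1** (Detection). *Let $g$ be convex, let $\delta\ge0$, and define*

$$N=\{g<h\}\cup\big(\mathcal C\cap\{g>r_f+\delta\}\big).$$

*If $g(y)<-(d+1)\tau$ for some $y\in\mathcal X$, then*

$$\nu(N)\ge\frac{e^{-\delta/\tau}}{290\,d}.$$

*Proof.* Choose $\ell\in\mathcal L$ with $\ell(y)=h(y)$. Since $\ell_+\le r_f$ and $\int\ell\,\mathrm d\mu=\ell(z)$,

$$\int|\ell|\,\mathrm d\mu=2\int\ell_+\,\mathrm d\mu-\ell(z)\le9d\tau .$$

Let $S=\{|\ell|\le36d\tau\}$. Markov's inequality gives $\mu(S)\ge3/4$, so Lemma 5.1 yields $\nu(\mathcal C\cap S)\ge1/2$.

We apply Lemma 3.1 about $y$. Here $a>1$ and $\Lambda=d+H$, where $H=h(y)/\tau$. If $H\le73d$, then $\Lambda/a\le74d$.

Suppose instead that $H>73d$. On each ray, $[\ell(y)-\ell(x_t)]/\tau$ is a constant multiple of $e^t$, and on $S$ it lies in $[H-36d,H+36d]$. Hence $S$ has radial width at most

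$$w=\log\frac{H+36d}{H-36d}\le\frac{72d}{H-36d}.$$

As $\Lambda\le2(H-36d)$, we obtain $\Lambda w\le144d$.

In both cases $\nu(A\cap S)\le144\,d\,e^{\delta/\tau}\nu(U)$. Both $U$ and $\mathcal C\setminus A$ are contained in $N$. Therefore

$$\tfrac12\le\nu(A\cap S)+\nu(\mathcal C\setminus A)\le145\,d\,e^{\delta/\tau}\,\nu(N).\qquad\square$$

**Theorem 5.1** (Range-free certificate). *Under Assumption 2.1, draw $J$ portfolios independently from $\nu$. With probability at least $1-\beta$, the following holds for every finite library $\mathcal B$ containing the draws. If $\delta=d_{\mathcal B}(f,g)$ satisfies*

$$J>580\,d\,e^{\delta/\tau}\log(2/\beta),$$

*then every $x\in\mathcal B$ satisfies*

$$\boxed{\,r_g(x)\le r_f(x)+\delta+(d+1)\tau .\,}\tag{5.2}$$

*Proof.* Work on the event of Lemma 2.2, and shift $g$ so that $\min_{\mathcal B}(g-r_f)=0$. On $N$ we have $g-r_f\notin[0,\delta]$. Thus $\nu(N)\le\eta<e^{-\delta/\tau}/(290d)$. Proposition 5.1 now forces $\inf g\ge-(d+1)\tau$, while $g(x)\le r_f(x)+\delta$. $\square$

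The passage to true ES in Corollary 4.2 applies to (5.2) without change.

### 5.3. Exploratory distributions

**Corollary 5.2** (Exploration of convex functions). *Let $f:\mathcal X\to[0,\infty)$ be continuous and convex, and let $\varepsilon>0$. There is a log-concave law $\nu$ on $\mathcal X$ such that every convex $g$ with $\inf g<-\varepsilon$ satisfies*

$$\nu\Big\{|f-g|>\frac{\max\{\varepsilon,f\}}{23\,d}\Big\}\ge\frac1{3000\,d}.$$

*Proof.* Construct $\nu$ with $\tau=(\varepsilon+\min f)/(d+2)$. Apply Proposition 5.1 to $g-\min f+\tau$ with $\delta=2\tau$. The resulting set $N$ has mass at least $e^{-2}/(290d)$, and on both of its parts

$$|f-g|>\tau+r_f-h .$$

Lemma 2.1 and Markov's inequality give $\nu\{h>20d\tau\}\le(2e^{-10})^d\le2e^{-10}/d$. Hence $N\cap\{h\le20d\tau\}$ has mass at least $1/(3000d)$. On this set,

$$\max\{\varepsilon,f\}\le(d+2)\tau+20d\tau+(r_f-h)\le23d\,(\tau+r_f-h).\qquad\square$$

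## 6. Audit complexity and lower bounds

### 6.1. The optimal number of audits

Let $J^*(n,\varepsilon,\delta)$ be the least $J$ with the following property. For every compact convex subset of the $n$-asset simplex, and every engine of range at most one with minimizer $\hat x$, there is a random library $\mathcal B$, consisting of $\hat x$ and at most $J$ further portfolios, such that

$$\mathbb P\{d_{\mathcal B}(f,g)\le\delta\}\le\tfrac13\quad\text{for every convex }g\text{ with }r_g(\hat x)>\varepsilon .$$

The members of the library may have any joint distribution.

**Theorem 6.1** (Audit complexity). *Let $n\ge2$, $0<\varepsilon\le1/3$ and $0\le\delta\le\varepsilon/2$. Then*

$$\max\Big\{\tfrac49\min\{n,\tfrac1\varepsilon\},\ \tfrac13\,2^{n\delta/(4\varepsilon)}-1\Big\}\le J^*\le\min\Big\{1040\,n,\frac{19}{\varepsilon}\Big\}\,e^{4n\delta/\varepsilon}.$$

*In particular, with universal implied constants,*

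$$J^*\asymp\min\{n,1/\varepsilon\}\ \text{ if }\delta\le\varepsilon/n,\qquad\log(1+J^*)\asymp\log\min\{n,1/\varepsilon\}+\frac{n\delta}{\varepsilon}.$$

*For every fixed $p\in(0,1)$, the lower bound remains valid when $\mathcal X$ is the full simplex and both $f$ and $g$ are ES functions of finitely supported return laws.*

Thus a library of polynomial size must, in the worst case, amplify the audit tolerance by a factor of order at least $n/\log n$.

### 6.2. Realizing the hard instances

**Lemma 6.1** (Maxima as ES functions). *Let $p\in(0,1)$ and $v_1,\dots,v_m\in\mathbb R^n$. On the simplex, $\max_iv_i^\top x$ differs by a constant from the ES function of a finitely supported return law.*

*Proof.* Put $\omega=\min\{p,(1-p)/m\}$ and $L=(p/\omega)\max_i\|v_i\|_\infty$. Give probability $\omega$ to each loss $(p/\omega)v_i^\top x$. Give probability $p-\omega$ to the loss $L\mathbf 1^\top x=L$, and the remaining probability to $-L\mathbf 1^\top x$. The upper tail of mass $p$ consists of the scenario $L$ and a worst scenario among the first $m$. Its average is $(1-\omega/p)L+\max_iv_i^\top x$. $\square$

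### 6.3. Proof of Theorem 6.1

*Upper bound.* Take $\beta=1/3$ and $\tau=\varepsilon/(4n)$, and suppose that the observed discrepancy is at most $\delta$.

In Theorem 4.1, let $J=\lceil10\log6\cdot e^{\delta/\tau}/\varepsilon\rceil\le19e^{\delta/\tau}/\varepsilon$. Then $\eta\le(\varepsilon/5)e^{-\delta/\tau}\le1/15$, and the certificate at $\hat x$ is at most

$$\frac\varepsilon2+\frac\varepsilon4+\frac{\varepsilon}{5}\cdot\frac{15}{14}\cdot\frac{13}{12}<\varepsilon .$$

In Theorem 5.1, $J=\lfloor1040\,n\,e^{\delta/\tau}\rfloor$ suffices, and the certificate is at most $3\varepsilon/4$. Under either design, a reference with regret above $\varepsilon$ passes the audit only on the exceptional event, whose probability is at most $1/3$.

*First lower bound: a spurious scenario.* Let $m=\min\{n,\lceil1/\varepsilon\rceil-1\}$. Then $2\le m<1/\varepsilon$ and $m\ge\frac23\min\{n,1/\varepsilon\}$. For $j\le m$, define on the simplex

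$$f(x)=\max_{i\le m}x_i+\sum_{i>m}x_i,\qquad g_j(x)=\max_{i\le m,\ i\ne j}x_i+\sum_{i>m}x_i .$$

The engine has range below one and is minimized by equal weights on the first $m$ assets. There $g_j=1/m$, whereas $g_j=0$ at the $j$th vertex. Thus $r_{g_j}(\hat x)>\varepsilon$.

At any portfolio, at most one of $g_1,\dots,g_m$ differs from $f$. For a uniformly random $j$, every library therefore has zero discrepancy with probability at least $1-J/m$. Validity for all $j$ requires $J\ge2m/3$.

*Second lower bound: an overlooked hedge.* Let $k=\lfloor n\delta/(4\varepsilon)\rfloor$. The bound is trivial if $k=0$. Otherwise take $f=0$ with any $\hat x$. For each set $I$ of $k$ assets, put

$$g_I(x)=-2\varepsilon k\min_{i\in I}x_i .$$

This function is convex and nonpositive, with minimum $-2\varepsilon$.

If $g_I(b)<-\delta$, every coordinate of $b$ in $I$ exceeds $\delta/(2\varepsilon k)\ge2/n$. Fewer than $n/2$ coordinates of $b$ do so. For a uniformly random $I$, this event has probability at most $2^{-k}$. Hence, for some $I$, all library values lie in $[-\delta,0]$ with probability at least $1-(J+1)2^{-k}$.

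If this probability exceeds $1/3$, then $g_I(\hat x)\ge-\delta$, because $\hat x$ always belongs to the library. It follows that $r_{g_I}(\hat x)\ge2\varepsilon-\delta>\varepsilon$, contradicting validity. Therefore

$$J+1\ge\tfrac23\,2^k\ge\tfrac13\,2^{n\delta/(4\varepsilon)}.$$

All functions in the two constructions are maxima of linear functions. Lemma 6.1 realizes them as ES functions up to additive constants. $\square$

**Remark 6.1** (Sharpness of the exploration exponents). Take $m=n$ in the first construction and subtract $1/n$ from all functions. Under any law, some $g_j$ differs from $f$ with probability at most $1/(d+1)$. The probability in Corollary 5.2 therefore has the optimal order. The second construction shows that an inverse-polynomial detection probability requires a threshold $O(\varepsilon\log n/n)$.

**Remark 6.2** (Randomization is necessary). Fix a library of fewer than $n$ portfolios in the simplex, including $\hat x$. There is a vector $v$ orthogonal to all of them with $\min_iv_i=-1$. The functions $f=0$ and $g(x)=v^\top x$ agree on the library, yet $r_g(\hat x)=1$.

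## 7. Aggregation of engines and model-class rejection

Let $f_1,\dots,f_M$, with $M\ge2$, be engines of range at most $D$. Write $f_q=\sum_mq_mf_m$ for $q$ in the simplex $\Delta_M$. The audit law depends on $q$, so we proceed in rounds, using the center-of-gravity method of Levin (1965).

For $0<\varepsilon\le D$, set

$$\tau=\frac{\varepsilon}{4(d+1)},\qquad K=1+\Big\lfloor2.2\,(M-1)\log\frac{4D}{\tau}\Big\rfloor,\qquad J=\Big\lceil\frac{12D}{\varepsilon}\log\frac{2K}{\beta}\Big\rceil .$$

Start with $\mathcal Q=\Delta_M$, and repeat the following steps at most $K$ times.

1. Let $q$ be the centroid of $\mathcal Q$. Form $\mathcal B$ from a minimizer of $f_q$ and $J$ fresh draws from $\mu_{r_{f_q}}$.
2. If $d_{\mathcal B}(f_q,g)\le\tau$, return that minimizer.
3. Otherwise replace $\mathcal Q$ by the polytope $\{q'\in\mathcal Q:d_{\mathcal B}(f_{q'},g)\le\tau\}$.

Reject the class if $\mathcal Q$ has zero $(M-1)$-dimensional volume or if all rounds fail.

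**Theorem 7.1** (Certify or reject). *For every fixed convex $g$, the procedure evaluates $g$ at no more than $K(J+1)$ portfolios. The probability that it returns a portfolio with $r_g>\varepsilon$ is at most $\beta$. If it rejects, then $d_{\mathcal X}(f_q,g)>\tau/2$ for every $q\in\Delta_M$.*

*Proof.* The count is immediate. Conditional on earlier rounds, the current engine is fixed. Theorem 4.1 with the choices (4.2) bounds the probability of an incorrect return in that round by $\beta/K$. Sum over the rounds.

Now suppose that $d_{\mathcal X}(f_{q^*},g)\le\tau/2$, and put $s=\tau/(4D)$. Any two aggregations have discrepancy at most $2D$. Every point of $q^*+s(\Delta_M-q^*)$ thus has discrepancy at most $\tau$ from $g$ and is never removed. The relative volume of $\mathcal Q$ stays at least $s^{M-1}$.

Each failed round retains a closed convex subset that excludes the centroid. By Grünbaum (1960), such a subset has at most a fraction $1-1/e$ of the volume. Since $(1-1/e)^K<s^{M-1}$, the procedure cannot reject. $\square$

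The validity of a returned portfolio does not require the model class to contain an accurate engine. If $g$ is an empirical ES function, the returned portfolio depends on the sample, so its true ES should be evaluated on fresh observations.

## 8. Limitations and conclusion

### 8.1. Scope of the lower bounds

Theorem 6.1 concerns acceptance by a discrepancy tolerance. A validator with exact values and a different rule could minimize $g$ directly. The theorem also normalizes by the range of the engine, and the return bounds in its hard instances depend on the parameters. Faster rates are not excluded when both $p$ and a uniform return bound are held fixed. For $\delta\gg\varepsilon/n$, we determine $J^*$ only on the logarithmic scale.

### 8.2. Computation

The results count evaluations of the reference function and assume exact draws and centroids. Both audit laws are log-concave, so standard approximate samplers are available (Lovász and Vempala, 2007). A total-variation error $\gamma$ in each of $J$ independent draws adds at most $J\gamma$ to the failure probability.

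### 8.3. Conclusion

For convex risk functions, an audit library need not cover the feasible set. At a tolerance of order $\varepsilon/n$, order $\min\{n,D/\varepsilon\}$ portfolios drawn from a law determined by the engine certify regret $\varepsilon$, and no smaller order suffices in the worst case. The binding requirement is precision: at tolerance $\delta$, the worst-case library grows exponentially in $n\delta/\varepsilon$.

## References

Bachoc, F., Cesari, T., Gerchinovitz, S., 2021. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates, in: *Advances in Neural Information Processing Systems* 34.

Belloni, A., Liang, T., Narayanan, H., Rakhlin, A., 2015. Escaping the local minima via simulated annealing: Optimization of approximately convex functions, in: *Conference on Learning Theory*.

Bubeck, S., Dekel, O., Koren, T., Peres, Y., 2015. Bandit convex optimization: $\sqrt T$ regret in one dimension, in: *Conference on Learning Theory*.

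Bubeck, S., Eldan, R., 2016. Multi-scale exploration of convex functions and bandit convex optimization, in: *Conference on Learning Theory*.

Bubeck, S., Lee, Y.T., Eldan, R., 2017. Kernel-based methods for bandit convex optimization, in: *ACM Symposium on Theory of Computing*.

Fan, Z., n.d. Validation-calibrated risk-function ambiguity for minimax-regret portfolio optimization. Manuscript.

Grünbaum, B., 1960. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics* 10, 1257–1261.

Kalai, A.T., Vempala, S., 2006. Simulated annealing for convex optimization. *Mathematics of Operations Research* 31, 253–266.

Kerger, P., 2026. Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values. arXiv:2607.13335.

Lattimore, T., 2020. Improved regret for zeroth-order adversarial bandit convex optimisation. *Mathematical Statistics and Learning* 2, 311–334.

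Levin, A.Y., 1965. On an algorithm for the minimization of convex functions. *Soviet Mathematics Doklady* 6, 286–290.

Lovász, L., Vempala, S., 2007. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* 30, 307–358.

Mak, W.K., Morton, D.P., Wood, R.K., 1999. Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Operations Research Letters* 24, 47–56.

Nemirovski, A., Onn, S., Rothblum, U.G., 2010. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research* 35, 52–78.

Risteski, A., Li, Y., 2016. Algorithms and matching lower bounds for approximately-convex optimization, in: *Advances in Neural Information Processing Systems* 29.

Rockafellar, R.T., Uryasev, S., 2002. Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance* 26, 1443–1471.

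Wilks, S.S., 1941. Determination of sample sizes for setting tolerance limits. *The Annals of Mathematical Statistics* 12, 91–96.

Zhang, H., Zhang, C., Qi, Z., Lin, Z., 2026. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558.
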